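# A Short Proof of Quantization Stability for the KL Lattice Quantizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizing an empirical distribution before building a Huffman code helps the code survive small edits to the data. Luo, Gabrys, and Farnoud recently bounded the stability of the KL Quantizer (KLQ), which maps a distribution on $m\ge2$ symbols to the nearest positive type of length $K$ in KL divergence. Their bound holds for a uniformly random input distribution and rests on an asymptotically tight estimate of the cell inradius.

We give a short, self-contained proof of this result for every $K>m$, with the same constant and including tightness. One scalar inequality, summed over the coordinates, shows that a cell contains every distribution within $(1/\ln2-1)/K$ of its codeword in each coordinate. This replaces the reduction to adjacent codewords, the formula for bisector distances, and the minimization of that formula. It also gives a stronger stability bound.

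## 1 Introduction

A Huffman code depends on the symbol frequencies of the whole file, so a few edits can change the encoding of symbols that were never touched. One remedy is to build the code from a quantized distribution. The code then stays fixed as long as the edits do not move the frequencies out of their quantization cell.

Luo, Gabrys, and Farnoud [1] studied how likely this is for a Euclidean Lattice Quantizer (ELQ) and a KL Quantizer (KLQ). Their main stability result concerns KLQ on the positive types of length $K=m(k+1)$, with $k\ge1$ [1, Proposition 12 and Theorem 13]. It states that the smallest cell inradius $\rho$ satisfies
$$
\rho\ge\frac{1-\ln2}{\ln2}\sqrt{\frac m{m-1}}\cdot\frac1K,
$$
and that this bound is asymptotically tight as $k\to\infty$. It also states that a uniformly random distribution keeps its representative with probability at least $(1-2\varepsilon/\rho)^{m-1}$ under a total variation (TV) perturbation of size $\varepsilon\le\rho/2$.

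KL-optimal rounding has been studied in several other settings. Geiger and Böcherer [2] computed the optimal type greedily, and Szewczyk [3] gave a linear-time algorithm and the worst-case distortion. Alexandr and Heaton [4] described the faces of the cells of types whose counts all exceed one. In apportionment, it is known that KL minimization corresponds to rounding at logarithmic means [5, 6], and that divisor methods solve separable optimization problems [7]. We borrow from this literature the idea of comparing each coordinate with a logarithmic mean.

In this paper, we use that idea to prove the stability result of [1] without locating any facet of a cell. We show that each cell contains a box (Lemma 3), deduce the inradius bound and its tightness (Proposition 4), and obtain the stability bound (Theorem 5). The final step, contracting each cell toward its codeword, is the same as in [1]. The simplification is in the inradius estimate, which accounts for most of the original proof. Table 1 compares the two arguments. Our proofs use no result from the references.

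**Table 1: Comparison with the proof in [1].**

| Step | Proof in [1] | This paper |
|---|---|---|
| Competing codewords | Reduced to adjacent ones by an optimality criterion for separable convex allocation | All handled at once |
| Lower bound on $\rho$ | Two-variable distance formula, its limit, monotonicity of the limit, and comparison with the limit | One scalar inequality, from concavity of $u^t$ |
| Tightness | Limit of the distance formula | One defining inequality of a corner cell |
| Stability | Contraction of cells | Same |

The box also improves the stability bound (Corollary 6). For completeness, we include the ELQ stability bound (Remark 7), the worst-case KLQ distortion (Theorem 8), and stability under deletions (Appendix A). The main proof does not depend on these.

## 2 Preliminaries

Fix $m\ge2$. Write $\Delta_{m-1}$ for the probability simplex in $\mathbb R^m$ and $H_0=\{\mathbf v:\sum_iv_i=0\}$. Interiors, boundaries, balls, and volumes are taken in the affine hull of $\Delta_{m-1}$. We use $D(\mathbf p\|\mathbf q)=\sum_{i:p_i>0}p_i\ln(p_i/q_i)$ and $\mathrm{TV}(\mathbf p,\mathbf p')=\frac12\|\mathbf p-\mathbf p'\|_1$, and we set
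$$
\gamma=\frac1{\ln2}-1\approx0.443,\qquad \kappa=\sqrt{\frac{m-1}m}.
$$

For $\mathbf v\in H_0$, the coordinate $v_i$ is the inner product of $\mathbf v$ with $\mathbf e_i-\mathbf 1/m$, a vector of length $\kappa$ in $H_0$. Hence
$$
v_i\text{ ranges over }[-\kappa t,\kappa t]\text{ on the ball }\{\mathbf v\in H_0:\|\mathbf v\|_2\le t\}.\tag{1}
$$
The positive entries of $\mathbf p-\mathbf p'$ sum to $\mathrm{TV}(\mathbf p,\mathbf p')$, and the negative entries sum to $-\mathrm{TV}(\mathbf p,\mathbf p')$. Therefore
$$
\|\mathbf p-\mathbf p'\|_\infty\le\mathrm{TV}(\mathbf p,\mathbf p'),\qquad\|\mathbf p-\mathbf p'\|_2\le\sqrt2\,\mathrm{TV}(\mathbf p,\mathbf p').\tag{2}
$$

A *convex quantizer* is a map $\phi$ from $\Delta_{m-1}$ to a finite codebook, together with closed convex cells $V(\mathbf q)\subseteq\Delta_{m-1}$, such that $\mathbf p\in V(\phi(\mathbf p))$ for all $\mathbf p$ and $\phi=\mathbf q$ on $\operatorname{int}V(\mathbf q)$. The cell interiors are thus disjoint and fill the simplex up to a null set.

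The following stability measures are those of [1]. Let $\mathbf p$ be uniform on $\Delta_{m-1}$, and let $\mathbf p'$ be uniform on the TV-ball of radius $\varepsilon$ around $\mathbf p$.

- The *quantization stability* is $S(\varepsilon)=\Pr[\phi(\mathbf p)=\phi(\mathbf p')]$.
- The *codebook stability* $S_{\rm cb}(\varepsilon)$ is the probability that $\phi(\mathbf p)$ and $\phi(\mathbf p')$ have the same canonical Huffman code, with fixed tie-breaking.
- $S_{\rm margin}(\varepsilon)$ is the probability that $\mathbf p$ has Euclidean distance at least $2\varepsilon$ from $\partial V(\phi(\mathbf p))$.

The definitions and (2) give $S_{\rm cb}(\varepsilon)\ge S(\varepsilon)\ge S_{\rm margin}(\varepsilon)$.

The next lemma is the standard contraction argument for inner parallel bodies (see [8]), which is also used in [1].

**Lemma 1 (Contraction).** *Let $\phi$ be a convex quantizer and let $\mathbf 0\in B\subseteq H_0$. Suppose every cell $V(\mathbf q)$ contains a translate $\mathbf c_{\mathbf q}+B$. For each $\lambda\in[0,1]$, there is a set $G\subseteq\Delta_{m-1}$ of uniform probability $(1-\lambda)^{m-1}$ such that, for every $\mathbf p\in G$, the set $\mathbf p+\lambda B$ lies in the interior of one cell.*

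*Proof.* For $\lambda=1$, take $G$ empty. Otherwise let $G_{\mathbf q}=(1-\lambda)\operatorname{int}V(\mathbf q)+\lambda\mathbf c_{\mathbf q}$. Convexity gives $G_{\mathbf q}+\lambda B\subseteq\operatorname{int}V(\mathbf q)$. In particular, the sets $G_{\mathbf q}$ are disjoint. Each has $(1-\lambda)^{m-1}$ times the volume of its cell, so we take $G$ to be their union. ∎

## 3 KL Quantizer (KLQ)

### 3.1 Definition and cells

Throughout, $K>m$ is an integer. The symmetric codebook of [1] is the case where $m$ divides $K$.

**Definition 2.** Let $\mathcal C=\{\mathbf r/K:\mathbf r\in\mathbb Z_{\ge1}^m,\ \sum_ir_i=K\}$. KLQ maps $\mathbf p$ to a minimizer $\phi_{\rm KL}(\mathbf p)$ of $D(\mathbf p\|\mathbf q)$ over $\mathbf q\in\mathcal C$, using any fixed rule for ties. The cell $V(\mathbf q)$ consists of all $\mathbf p$ for which $\mathbf q$ is a minimizer.

Since $D(\mathbf p\|\mathbf q)-D(\mathbf p\|\mathbf q')=\sum_ip_i\ln(q_i'/q_i)$, we have
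$$
V(\mathbf q)=\Big\{\mathbf p\in\Delta_{m-1}:\ \sum_ip_i\ln\frac{q_i'}{q_i}\le0\ \text{ for all }\mathbf q'\in\mathcal C\Big\}.\tag{3}
$$
For $\mathbf q'\ne\mathbf q$, the sum is linear in $\mathbf p$, negative at $\mathbf q$, and positive at $\mathbf q'$. It is therefore strictly negative on $\operatorname{int}V(\mathbf q)$, so KLQ is a convex quantizer.

**Lemma 3 (Each cell contains a box).** *If $\mathbf q\in\mathcal C$, $\sum_ip_i=1$, and $\|\mathbf p-\mathbf q\|_\infty\le\gamma/K$, then $\mathbf p\in V(\mathbf q)$.*

*Proof.* We first show that, for positive integers $r,s$ and real $x$ with $|x-r|\le\gamma$,
$$
x\ln\frac sr\le s-r.\tag{4}
$$
The logarithmic mean $M=\int_0^1r(s/r)^t\,dt$ satisfies $M\ln(s/r)=s-r$. So it suffices to show that $M\ge x$ when $s>r$ and $M\le x$ when $s<r$. For $0<t<1$, the function $u\mapsto u^t$ is increasing and concave. It lies above its chord on $[1,2]$ and below its tangent at $1$.

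- If $s\ge r+1$, the chord gives $r(s/r)^t\ge r(1+1/r)^t\ge r-1+2^t$. Integrating, $M\ge r+\gamma\ge x$.
- If $s\le r-1$, the tangent gives $r(s/r)^t\le r+t(s-r)\le r-t$. Integrating, $M\le r-\frac12\le x$.

This proves (4). Now $p_i\ge(1-\gamma)/K>0$, so $\mathbf p\in\Delta_{m-1}$. For any $\mathbf q'\in\mathcal C$, apply (4) with $(x,r,s)=(Kp_i,Kq_i,Kq_i')$ and sum over $i$:
$$
\sum_ip_i\ln\frac{q_i'}{q_i}\le\sum_i(q_i'-q_i)=0.\qquad∎
$$

### 3.2 Inradius and stability

Let $\rho=\min_{\mathbf q\in\mathcal C}\operatorname{dist}(\mathbf q,\partial V(\mathbf q))$. This is the largest radius for which every cell contains the closed Euclidean ball centered at its codeword.

**Proposition 4 (KLQ inradius).** *For $K>m\ge2$,*
$$
\frac1{K\ln2}-\frac1K\ \le\ \kappa\rho\ \le\ \frac1{(K-m)\ln2}-\frac1K.\tag{5}
$$

*Proof.* By (1), the ball of radius $\gamma/(\kappa K)$ around a codeword lies in the box of Lemma 3. This gives the lower bound.

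For the upper bound, take $\mathbf q=(1,\ldots,1,K-m+1)/K$ and $\mathbf q'=\mathbf q+(\mathbf e_1-\mathbf e_m)/K$ in (3). Every $\mathbf p\in V(\mathbf q)$ satisfies
$$
p_1\ln2\le p_m\ln\Big(1+\frac1{K-m}\Big)\le\frac1{K-m}.
$$
By (1), some $\mathbf p\in V(\mathbf q)$ has $p_1=1/K+\kappa\rho$. ∎

The lower bound in (5) is exactly that of [1]. For $K=m(k+1)$, the ratio of the upper bound to the lower bound is $1+1/(k(1-\ln2))$. The lower bound is thus asymptotically tight as $k\to\infty$, uniformly in $m$.

**Theorem 5 (KLQ quantization stability).** *Let $K>m\ge2$, and let $\rho$ be the inradius above, which satisfies (5). For $0\le\varepsilon\le\rho/2$,*
$$
S_{\rm cb}(\varepsilon)\ge S(\varepsilon)\ge S_{\rm margin}(\varepsilon)\ge\Big(1-\frac{2\varepsilon}\rho\Big)^{m-1}.
$$

*Proof.* Apply Lemma 1 with $B$ the ball of radius $\rho$ and $\lambda=2\varepsilon/\rho$. Every point of $G$ has distance at least $2\varepsilon$ from the boundary of its cell. ∎

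This completes the proof of [1, Proposition 12 and Theorem 13]. Using the box in place of the ball improves the bound on $S(\varepsilon)$.

**Corollary 6.** *For $K>m\ge2$ and $0\le\varepsilon\le\gamma/K$, KLQ satisfies $S(\varepsilon)\ge(1-K\varepsilon/\gamma)^{m-1}$.*

*Proof.* By Lemma 3, we can apply Lemma 1 with $B=\{\mathbf v\in H_0:\|\mathbf v\|_\infty\le\gamma/K\}$ and $\lambda=K\varepsilon/\gamma$. By (2), $\mathbf p'\in\mathbf p+\lambda B$, so $\phi_{\rm KL}(\mathbf p')=\phi_{\rm KL}(\mathbf p)$ whenever $\mathbf p\in G$. ∎

To compare the two bounds, note that the codewords $\mathbf q,\mathbf q'$ in the proof of Proposition 4 are $\sqrt2/K$ apart, so $2\rho\le\sqrt2/K$. The coefficient $2/\rho$ in Theorem 5 is therefore at least $2\sqrt2K\approx2.83K$, while $K/\gamma\approx2.26K$.

**Remark 7 (ELQ).** ELQ maps $\mathbf p$ to the Euclidean-nearest positive point of $\mathbf 1/m+\delta(\mathbb Z^m\cap H_0)$, where $0<\delta<1/m$. Its Voronoi cells make it a convex quantizer. Let $\alpha$ be the smallest codeword coordinate. Distinct codewords are at least $\sqrt2\,\delta$ apart, and by (1) the ball of radius $\alpha/\kappa$ around a codeword lies in the simplex. So the proof of Theorem 5 applies with $\rho$ replaced by $\min(\delta/\sqrt2,\alpha/\kappa)$. This is [1, Theorem 4], by essentially the same argument.

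### 3.3 Worst-case KL distortion

The next formula is [1, Theorem 16]. It also appears in [3, Theorem 2], as a supremum over distributions of full support. Both proofs round each $(K-m+1)p_i$ up, bound the total, and then distribute the unused counts. These proofs are already short, and the saving here is small: the construction below has the correct total from the start. It is a variant of the interval construction used in systematic sampling [9].

**Theorem 8.** *For $K>m\ge2$,*
$$
\max_{\mathbf p\in\Delta_{m-1}}D(\mathbf p\|\phi_{\rm KL}(\mathbf p))=\ln\frac K{K-m+1}.
$$

*Proof.* Let $N=K-m+1$. Split $(0,N]$ into consecutive half-open intervals $I_i$ of lengths $Np_i$, and let $r_i=1+|I_i\cap\{1,\ldots,N-1\}|$. Then $\sum_ir_i=m+N-1=K$, so $\mathbf r/K\in\mathcal C$. The integers cut $I_i$ into at most $r_i$ pieces of length at most $1$. Hence $Np_i\le r_i$, which gives $D(\mathbf p\|\mathbf r/K)\le\ln(K/N)$.

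Conversely, every codeword has $q_1\le N/K$, so $D(\mathbf e_1\|\mathbf q)\ge\ln(K/N)$. ∎

## 4 Conclusion

For the codebook of positive types, the KLQ stability theorem follows from the scalar inequality (4) and a contraction of the cells. The constant $1/\ln2-1$ is the distance from $1$ to the logarithmic mean of $1$ and $2$, and a single comparison in a corner cell shows that it is asymptotically best possible.

## Appendix A: Stability under Deletions

Consider a sequence whose type $\mathbf p$ is uniform over all types of length $L$. Delete any $n$ symbols, where $1\le n<L$ and the positions may depend on the sequence. Let $\mathbf p'$ be the resulting type, and put $S_{\rm del}=\Pr[\phi(\mathbf p)=\phi(\mathbf p')]$. Codebook stability under these deletions is at least $S_{\rm del}$. Write $[x]_+=\max(x,0)$.

Part (a) below is the bound of [1, Appendix C]. We follow the volume comparison used there, but round partial sums instead of finding nearest lattice points. Part (b) uses Lemma 3 to remove the $\sqrt m$ term for KLQ.

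**Theorem 9.** *In the model above, the following bounds hold.*

*(a) If every cell of a convex quantizer contains a Euclidean ball of radius $\rho_\phi>0$, then*
$$
S_{\rm del}\ge\Big[1-\frac{2(n+\sqrt m)}{L\rho_\phi}\Big]_+^{m-1}.
$$

*(b) For KLQ with $K>m$,*
$$
S_{\rm del}\ge\Big[1-\frac{(n+2)K}{\gamma L}\Big]_+^{m-1}.
$$

*Proof.* Let $d=m-1$. If $\mathbf w$ is the type of the deleted symbols, then $\mathbf p-\mathbf p'=(n/L)(\mathbf w-\mathbf p')$, so $\mathrm{TV}(\mathbf p,\mathbf p')\le n/L$.

For $\mathbf u\in\Delta_{m-1}$, let $Q(\mathbf u)$ be the type obtained by rounding the partial sums of $\mathbf u$ down to multiples of $1/L$. Then $\|Q(\mathbf u)-\mathbf u\|_\infty\le1/L$. With the first $d$ partial sums as coordinates, the simplex has volume $1/d!$, and each fiber of $Q$ lies in a cube of side $1/L$. A set $G$ of uniform probability $g$ therefore has $|Q(G)|\ge gL^d/d!$. There are $\binom{L+d}d\le(L+d)^d/d!$ types, so
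$$
\Pr[\mathbf p\in Q(G)]\ge g\Big(\frac L{L+d}\Big)^d.\tag{6}
$$

For (a), let $B$ be the ball of radius $\rho_\phi$ and $\lambda=(\sqrt2\,n+\sqrt m)/(L\rho_\phi)$. For (b), let $B$ be the box in Corollary 6 and $\lambda=(n+1)K/(\gamma L)$. If $\lambda>1$, the claimed bound is zero. Otherwise take $G$ from Lemma 1. When $\mathbf p=Q(\mathbf u)$ with $\mathbf u\in G$, both $\mathbf p$ and $\mathbf p'$ lie in $\mathbf u+\lambda B$ by (2), so they have the same representative. By (6),
$$
S_{\rm del}\ge(1-\lambda)^d\Big(\frac L{L+d}\Big)^d\ge\Big[1-\lambda-\frac dL\Big]_+^d.
$$
Part (b) follows because $d\le K/\gamma$. For (a), the center of a ball in the simplex has a coordinate at most $1/m$, so (1) gives $\kappa\rho_\phi\le1/m$. Thus $d\rho_\phi\le\kappa\le1$, and
$$
\lambda+\frac dL\le\frac{\sqrt2\,n+\sqrt m+1}{L\rho_\phi}\le\frac{2(n+\sqrt m)}{L\rho_\phi}.\qquad∎
$$
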